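# Limits of Conformance Testing using the Skorokhod Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Skorokhod conformance of two systems is the supremum of the Skorokhod distance between their responses to a common test input. Deshmukh, Majumdar and Prabhu monitor the distance for one test efficiently, and search for the worst test heuristically. We show how far this search can be improved on two classes of systems for which pointwise conformance is easy.

The first class consists of deterministic finite-state machines with clock period $h$, linearly interpolated outputs, and a regular set of tests. We give a fixed pair, with outputs in $\mathbb R^6$ under the maximum norm, whose conformance is $3$ for every $h$, although the shortest test with distance above $1$ has $2^{\Theta(1/h)}$ samples. This growth is the worst possible for a fixed pair. Deciding conformance is EXPSPACE-complete when $1/h$ is given in binary, and it is undecidable whether some $h$ makes a given pair conform. Even for scalar outputs and a given horizon, approximation within any constant factor is NP-hard.

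The second class consists of linear systems whose polygonal outputs depend on parameters ranging over a box. If the outputs have slope at most $L$, the pointwise metric gives a $(1+L)$-approximation. We show that improving on this by more than an absolute constant factor is NP-hard, already for the identity system against a unit delay.

## 1 Introduction

An implementation seldom reproduces the signals of its model exactly, so conformance between the two is best measured by a distance. Deshmukh, Majumdar and Prabhu [8] proposed the Skorokhod metric for this purpose, because it tolerates errors in timing as well as in value. They proved that temporal specifications transfer between Skorokhod-close traces, and gave a monitor whose time per sample is linear in the size of a sliding window.

To transfer a specification between *systems*, the distance must be small on every admissible input. Algorithm 1 of [8] fixes a horizon and lets a numerical optimizer look for an input with a large distance. The result is a lower bound on the conformance distance. Two improvements would turn it into a guarantee:

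- *Completeness.* A horizon by which every violation must have appeared.
- *Approximation.* A search that always finds a known fraction of the worst distance.

For the pointwise metric, simple systems admit both. A pair of finite-state machines with $N$ joint states shows its worst deviation within $2N$ steps. For linear systems with parameters in a box, the worst deviation has a closed form. In this work we determine what becomes of these guarantees when retiming is allowed.

**Completeness.** Consider deterministic finite-state machines that emit one sample per clock period $h$, with linear interpolation and a regular set of tests. For a fixed pair and a fixed tolerance, we show that $2^{O(1/h)}$ samples suffice to expose a violation (Theorem 1). We then give a fixed pair, with outputs in $\mathbb R^6$ under the maximum norm, that needs $2^{\Omega(1/h)}$ samples to reveal more than a third of its distance (Theorem 2). The construction makes the optimal retiming behave like a lossy channel. It also shows that conformance is EXPSPACE-complete for binary $1/h$, PSPACE-complete for unary $1/h$, and undecidable if we ask whether a suitable $h$ exists.

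**Approximation.** The usual hardness gadgets for such distances prescribe which pieces of two signals are close. The triangle inequality limits them to a gap of $3$, since three successive close pairs force a fourth pair to be fairly close. We pass this limit by controlling all short chains of matches. For finite-state machines with scalar outputs and a given horizon, every constant factor is NP-hard, and the Exponential Time Hypothesis (ETH) excludes a factor $o(\log N)$ in polynomial time (Theorem 3).

For linear systems with the input parameterization of [8], we obtain a bound that is tight up to a constant. On polygonal outputs of slope at most $L$, ignoring retimings loses a factor of at most $1+L$. Unless P = NP, every polynomial-time method loses $\Omega(L)$, even when the two systems are the identity and a unit delay (Theorem 4).

Proofs are given in the Appendix.

**Related Work.** We use the definitions of [8]. The algorithm for one pair of traces [12] rests on the free-space diagram of Alt and Godau [3], as does our upper bound. Majumdar and Prabhu [13] bound distances between sets of traces from reach-set approximations, without pairing traces by their input. Henzinger, Otop and Samanta [9] decide robustness for a class of timed transducers when an integral variant of the Skorokhod distance is used on inputs. For its use on outputs, they give a sound procedure. The worst-case edit distance between functional transducers is computable [2].

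The closest lower bounds concern curves whose vertices vary independently. Maximizing their Fréchet distance is NP-hard [5], even in one dimension [6]. We share with these reductions, and with [4], the idea that choosing an alignment expresses a disjunction. Our coding of conflicts by distances $1$ and $3$ is of the kind used in the factor-$3$ bound of [7]. For a single pair of curves in fixed dimension, a constant factor is attainable in near-linear time [10]. We know of no earlier hardness result with an unbounded factor for these maximization problems, and no earlier bound on the length of Skorokhod tests. Lossy channels were studied by Abdulla and Jonsson [1]. Restarting a lossy computation with more space is a technique we take from Mayr [14].

## 2 Preliminaries

**Traces.** A trace is a continuous function $x:[0,T]\to\mathbb R^d$. We use the maximum norm on $\mathbb R^d$ unless stated otherwise. A trace is *polygonal*, with period $h$ and length $m$, if $T=mh$ and it is affine between consecutive multiples of $h$.

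**Retimings.** A retiming is an increasing continuous bijection of $[0,T]$.

**Definition 1 (Skorokhod Metric).** For traces $x,y$ on $[0,T]$, with $r$ ranging over retimings,
$$\mathcal D_S(x,y)=\inf_r\ \sup_t\ \max\big(|r(t)-t|,\ \|x(t)-y(r(t))\|\big).$$

A *matching* is a continuous path from $(0,0)$ to $(T,T)$ that is nondecreasing in both coordinates. Its cost is the largest value of $\max(|s-t|,\|x(s)-y(t)\|)$ over its points $(s,t)$. Unlike a retiming, it lets one trace wait while the other advances. Matchings are limits of graphs of retimings, and they form a compact set when parameterized by $s+t$. Hence $\mathcal D_S(x,y)$ is the least cost of a matching.

**Systems.** A *finite-state pair* $\mathcal M$ is a deterministic finite automaton with state set $Q$, together with two output maps $o_1,o_2:Q\to\mathbb Q^d$. We write $N=|Q|$. The *tests* are the nonempty accepted words. Two Moore machines and a regular set of tests yield such a pair by the product construction.

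A test $w$ with run $q_0,\dots,q_m$ produces the polygonal traces with $x_w(ih)=o_1(q_i)$ and $y_w(ih)=o_2(q_i)$. Varying $h$ for fixed machines amounts to varying the weight of time in the metric.

**Conformance.** The distance of a test $w$ is $\mathcal D_S(x_w,y_w)$. The conformance $\mathcal C_h(\mathcal M)$ is the supremum of the distances of all tests.

Retimings match the final points of two traces. If every prefix of a test were a test, $\mathcal C_h$ would therefore equal the pointwise conformance. Our tests either end with a stop command or have a given horizon, as in Algorithm 1 of [8].

## 3 The Length of Conformance Tests

We first bound the horizon in terms of the number of samples that fit within the timing tolerance.

**Theorem 1 (A Sufficient Horizon).** *Let $\mathcal M$ be a finite-state pair with $N$ states, let $h,\delta>0$, and put $W=\lceil\delta/h\rceil$.*

1. *If $\mathcal C_h(\mathcal M)>\delta$, then some test of length $2^{O(N^3W)}$ has distance greater than $\delta$.*
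2. *For rational $h,\delta$, whether $\mathcal C_h(\mathcal M)\le\delta$ is decidable in space polynomial in $W$ and the input size.*

The exponential dependence on $W$ is necessary, even for a fixed pair and even if we accept any approximation factor below $3$.

**Theorem 2 (Necessary Horizon and Complexity).** *The following hold for finite-state pairs with outputs in $\mathbb R^6$ under the maximum norm.*

1. *There is a fixed pair with $\mathcal C_h=3$ for all $h>0$ such that, for each $\delta\in[1,3)$, the shortest test with distance greater than $\delta$ has length $2^{\Theta(1/h)}$ as $h\to0$.*
2. *Deciding $\mathcal C_h\le1$ is EXPSPACE-complete if the integer $1/h$ is given in binary, and PSPACE-complete if it is given in unary. Hardness holds under the promise that $\mathcal C_h\le1$ or $\mathcal C_h=3$.*
3. *It is undecidable whether $\mathcal C_h\le1$ for some $h>0$, even under the promise that otherwise $\mathcal C_h=3$ for all $h$.*

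### 3.1 Retimings as Lossy Channels

The trace $x$ will write letters and the trace $y$ will read them. At a point $(s,t)$ of a matching, the part of $x$ between times $s$ and $t$ is the content of a channel. A long channel thus forces a large timing distortion.

A *letter* is one of the symbols $0,1,\#$ together with a colour, which is an integer modulo $2$. The six letters index the coordinates of $\mathbb R^6$.

- The trace $x$ *rests* at $0$. It *writes* $c$ by a *pulse* that goes to $2e_c$ and back in two steps, where $e_c$ is the unit vector.
- The trace $y$ *holds* a set of letters when their coordinates are $-1$ and all other coordinates are $1$. It *switches* from $c$ to $c'$ in two steps, holding $\{c\}$, $\{c,c'\}$ and $\{c'\}$ at successive samples.

We use two facts about $\|x(s)-y(t)\|$.

**(F1)** It is at most $1$ if $x$ rests. It is also at most $1$ if $x$ writes $c$ while $y$ holds nothing, or holds a single letter other than $c$.

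**(F2)** It equals $3$ if $x(s)=2e_c$ and $y_c(t)=-1$.

A *tape word* is a word in $(\{0,1\}\#\{0,1\}\#)^+$. Each group of four symbols is a *cell*. A *schedule* is a tape word $v_0$, followed by pairs $(u_1,v_1),\dots,(u_k,v_k)$ of tape words with $|u_j|\le|v_j|$.

A schedule determines two traces, built from *slots* of four steps. In the first two steps of a slot, $x$ rests and $y$ may switch. In the last two, $y$ is constant and $x$ writes one letter.

- In round $0$, the trace $x$ writes $\#v_0$ in colour $0$, while $y$ holds the letter $\#$ of colour $0$ throughout.
- Round $j\ge1$ has $|v_j|$ slots. In slot $i$, the trace $y$ switches to the $i$-th symbol of $u_j$ in colour $j-1$, provided $i\le|u_j|$. Then $x$ writes the $i$-th symbol of $v_j$ in colour $j$.
- In one final *stop* step, $x$ rests and $y$ moves to holding nothing.

Consecutive held letters differ, because bits alternate with $\#$. A *subword* below is a subsequence, not necessarily contiguous.

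**Example 1 (Losing Letters).** Let $v_0=0\#1\#$ and $u_1=1\#0\#$. In a matching of cost below $3$, the trace $x$ cannot pass its first pulse during round $0$. Once $y$ switches to $1$, the trace $x$ can run past $\#0\#$, but must stop at the pulse for $1$. The next switch moves it one pulse further. When $y$ switches to $0$, no such letter remains in the channel. So $x$ catches up with $y$, and never needs to fall behind again. ∎

**Lemma 1 (Channel Length and Timing Distortion).** *Let $x,y$ be the traces of a schedule.*

1. *Let $j^*$ be the largest $j\le k$ such that $u_i$ is a subword of $v_{i-1}$ for all $1\le i\le j$. If each of $v_0,\dots,v_{j^*}$ has at most $n$ cells, then $\mathcal D_S(x,y)\le\max(1,64nh)$.*
2. *If $k\ge1$, $u_j=v_{j-1}$ for all $j$, and $u_k$ has $n$ cells, then $\mathcal D_S(x,y)\ge\min(3,16nh)$.*

### 3.2 Simulating a Turing Machine

Let $Z$ be a deterministic Turing machine with a one-way infinite binary tape, initially all zero. A left move in the first cell leaves the head in place, and a halted machine idles forever. Let $\tau(n)$ be the number of steps after which $Z$ first enters cell $n+1$, or $\infty$ if it never does.

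We code a tape cell as $b\#a\#$, where $b$ is its content and $a$ indicates the presence of the head. The tests of the pair $\mathcal M_Z$ spell out schedules, slot by slot, with round boundaries marked and a stop command at the end. The outputs are the traces of the schedule. The word $v_0$ codes the initial tape with one cell. The automaton stores the control state of $Z$ and checks the following in each round:

- The word $u_j$ codes a tape with exactly one head.
- If the next move stays on this tape, then $v_j$ codes the resulting tape, and the control state is updated.
- Otherwise the round is a *restart*. The word $v_j$ codes the initial tape with one more cell than $u_j$, and the control state is reset.

These checks are local when $u_j$ and $v_j$ are read side by side. So $\mathcal M_Z$ can be built in time polynomial in the size of $Z$. The automaton does not compare $u_j$ with $v_{j-1}$. That comparison is made by the metric.

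**Lemma 2 (Losses Do Not Speed Up Growth).**

1. *For every $n\ge1$, each test of $\mathcal M_Z$ of length less than $\tau(n)$ has distance at most $\max(1,64nh)$.*
2. *If $Z$ visits infinitely many cells, then $\mathcal C_h(\mathcal M_Z)=3$ for all $h>0$.*

Theorem 2 follows by suitable choices of $Z$.

The lower bounds also hold for the Euclidean norm used in [8], with a smaller gap. Let pulses go to $e_c$, and give letters that are not held the coordinate $0$. Then (F1) gives at most $\sqrt2$, (F2) gives at least $2$, and the identity retiming costs $2$. The same proofs apply with $(\sqrt2,2)$ in place of $(1,3)$.

## 4 Approximating the Conformance Distance

We now fix the horizon and take scalar outputs, so the choice of norm plays no role.

### 4.1 Combs

For real numbers $z_1,\dots,z_n$, let $\operatorname{comb}(z_1,\dots,z_n)$ be the polygonal trace with samples $0,z_1,0,z_2,\dots,0,z_n,0$. Its $i$-th *tooth* has height $z_i$ and duration $2h$.

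An *alignment* consumes two combs from left to right. Each step either pairs their next teeth or skips the next tooth of one comb. A pair costs the absolute difference of the heights, and a skip costs the absolute height. The *width* is the largest difference, at any stage, between the numbers of teeth consumed.

**Lemma 3 (Matching Combs).** *Let $x=\operatorname{comb}(z)$ and $y=\operatorname{comb}(z')$ have equally many teeth.*

1. *If some alignment has width at most $G$ and all its steps cost at most $\gamma$, then $\mathcal D_S(x,y)\le\max(2Gh,\gamma)$.*
2. *Let $r$ be a retiming with $|x-y\circ r|\le\varepsilon$ everywhere. Whenever $|z_i|>2\varepsilon$, it sends the peak of tooth $i$ into a tooth $\sigma(i)$ of $y$ with $|z'_{\sigma(i)}|\ge|z_i|-\varepsilon$. The partial map $\sigma$ is strictly increasing. If $\sigma(i)$ and $\sigma(i+1)$ are both defined, every tooth of $y$ strictly between them has absolute height at most $2\varepsilon$.*

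**Example 2 (A Ramp Absorbs a Tooth).** The combs with heights $(A,\dots,A,A)$ and $(A,\dots,A,0)$ are at distance at least $A/2$, since the second has too few tall teeth. In contrast, for $h\le1/2$, the heights $(1,2,\dots,A,A)$ and $(1,2,\dots,A,0)$ give distance at most $1$. We skip the first tooth of the first comb, pair the remaining teeth in order, and skip the final zero. ∎

### 4.2 Finite-State Systems

**Theorem 3 (No Constant Factor).** *Consider finite-state pairs with scalar outputs whose tests are all binary words of one length $m<N$, with $1/h$ given in unary.*

1. *For every fixed integer $\alpha\ge2$, it is NP-hard to distinguish $\mathcal C_h\ge\alpha$ from $\mathcal C_h\le1$, even if all samples lie in $\{0,\dots,3\alpha\}$.*
2. *Under ETH, no polynomial-time algorithm approximates $\mathcal C_h$ within a factor $o(\log N)$.*

Take a CNF formula with $\nu$ variables and $k$ clauses. A test will supply an assignment, and a retiming will select a clause that it falsifies. Ramps at the two ends let the retiming choose an offset between the combs. Tall teeth in the middle prevent it from changing that offset. Each variable contributes a *filter* that blocks the offsets of the clauses it satisfies.

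By the triangle inequality, a filter cannot strongly block short combinations of the offsets it admits. We therefore choose the offsets so that such a combination identifies the clauses it uses.

**Offsets.** Put $G=\binom{2k+2\alpha}{2\alpha}$. The usual greedy construction of Sidon sets gives $g_1,\dots,g_k\in\{1,\dots,G\}$ with
$$\kappa\cdot g\ne0\qquad\text{for all }\kappa\in\mathbb Z^k\text{ with }0<\|\kappa\|_1\le2\alpha. \tag{1}$$
Indeed, splitting $\kappa$ into positive and negative parts shows that there are fewer than $G$ such vectors. When $g_c$ is chosen, each vector whose last nonzero coordinate is $c$ excludes at most one value.

**Filters.** For a set $S$ of clauses, take two copies of $\mathbb Z$. Join $i$ in the first copy to $i+g_c$ in the second, for all $i\in\mathbb Z$ and $c\in S$. Give each vertex the value $\max(0,\alpha-\rho)$, where $\rho$ is its graph distance from $0$ in the first copy. Let $f_S$ and $f'_S$ be these values on the two copies. Then:

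**(P1)** $|f_S(i)-f'_S(i+g_c)|\le1$ for all $i$ and all $c\in S$.

**(P2)** $f_S(0)=\alpha$, and both functions vanish for $|i|>(\alpha-1)G$.

**(P3)** If $f'_S(\ell)>0$, then $\ell=\kappa\cdot g$ for an integer vector $\kappa$ supported in $S$, with $\|\kappa\|_1<\alpha$ and $\sum_c\kappa_c=1$.

For (P3), follow a path of length less than $\alpha$ to the second copy. It alternately adds and subtracts offsets, beginning and ending with an addition.

**Traces.** Put $J=2\alpha G$, $n=3(\nu+1)J$ and $h=1/(2G)$. For $1\le i\le n$, define the ramps by
$$\beta(i)=\min\big(2\alpha,\ \lfloor(i-1)/G\rfloor,\ \lfloor(n-i)/G\rfloor\big).$$
Given an assignment, let $S_j$ be the set of clauses that the value of variable $j$ does not satisfy. The outputs are the combs with heights
$$z_i=\beta(i)+\sum_{j=1}^{\nu}f_{S_j}(i-3jJ),\qquad z'_i=\beta(i)+\sum_{j=1}^{\nu}f'_{S_j}(i-3jJ).$$

**Lemma 4 (Clause Selection).** *If the assignment falsifies a clause, these combs are at distance at most $1$. If it satisfies the formula, they are at distance at least $\alpha$.*

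The filters occupy disjoint time intervals. A machine can therefore produce both traces while remembering only the time and one bit of the assignment.

### 4.3 Linear Systems

Algorithm 1 of [8] searches over linear combinations of basis signals, with each coefficient in an interval. We consider such families in the form
$$u_p=\varphi_0+\sum_{i=1}^{\nu}p_i\varphi_i,\qquad p\in[0,1]^\nu,$$
where the $\varphi_i$ are polygonal and are given by their rational samples.

Suppose the two outputs are polygonal, and their samples are known affine functions of $p$. Their pointwise conformance is then computable in polynomial time, by maximizing the absolute value of one affine function per sample. If the outputs have slope at most $L$, every retiming satisfies
$$|x(t)-y(t)|\le|x(t)-y(r(t))|+L\,|r(t)-t|.$$
So pointwise conformance approximates Skorokhod conformance within a factor $1+L$. We show that this is optimal up to a constant factor.

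Let $\Delta$ be the unit delay: $(\Delta u)(t)=u(t-1)$ for $t\ge1$, and $(\Delta u)(t)=0$ before. Both $u$ and $\Delta u$ are observed on the same interval $[0,T]$.

**Theorem 4 (Identity versus Delay).** *Given scalar polygonal basis signals of period $1/4$ and length $m$ that vanish at time $0$, let $\mathcal C=\sup_p\mathcal D_S(u_p,\Delta u_p)$.*

1. *For every fixed integer $\alpha\ge2$, it is NP-hard to distinguish $\mathcal C\ge\alpha$ from $\mathcal C\le1$, even if every $u_p$ has slope at most $336\alpha$.*
2. *Without a fixed slope bound, it is NP-hard to distinguish $\mathcal C\ge m^{1-\eta}$ from $\mathcal C\le1$, for every fixed $\eta\in(0,1)$.*

The delay pushes the last two teeth of a comb beyond the horizon. A retiming has to absorb two teeth somewhere, and it may choose where. The distance therefore computes a *minimum* over time.

**Lemma 5 (Distance as Clearance).** *Let $P_i=(a_i,b_i)$, for $1\le i\le n$, be points in the plane with $\|P_{i+1}-P_i\|\le1$. Put $\mu=\min_i\|P_i\|$, and let $u=\operatorname{comb}(a_1,b_1,\dots,a_n,b_n)$ with $h=1/4$. Then*
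$$\mu/4\ \le\ \mathcal D_S(u,\Delta u)\ \le\ \max(1,\mu).$$

To prove Theorem 4, we build a planar path that depends affinely on $p$ and can stay clear of the origin exactly when a given formula is satisfiable.

## 5 Conclusion

The tractability of the Skorokhod metric on traces does not extend to its maximization over inputs, even for systems whose pointwise conformance is elementary. For fixed finite-state pairs, the worst-case length of complete tests is exponential in the number of samples per timing tolerance. For linear systems with outputs of bounded slope and parameters in a box, the worst-case guarantee of the pointwise estimate is optimal up to a constant, unless P = NP. Our examples oscillate rapidly, and do not conflict with the experimental success reported in [8].

We have not determined whether the gap $3$ in Theorem 2 is optimal, whether that theorem holds for scalar outputs, or whether a factor $O(\log N)$ is attainable in the setting of Theorem 3.

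## Appendix

### A. Proofs for the Length of Tests

In this part, positions on traces are measured in steps of length $h$.

**Proof of Theorem 1.** Call $(s,t)$ *free* if $|s-t|\le\delta/h$ and $\|x(s)-y(t)\|\le\delta$. The free points of each closed unit square of the integer grid form a convex set. On a side of such a square they form a closed interval, possibly empty.

The lower endpoint of a nonempty interval lies in $\mathbb Z+E$, where $E$ consists of the following numbers modulo $1$:

- $0$ and $-\delta/h$;
- for $q,q',q''\in Q$ and $\{a,b\}=\{1,2\}$, the least $\lambda\in[0,1]$, if there is one, with $\|o_a(q)-(1-\lambda)o_b(q')-\lambda o_b(q'')\|\le\delta$.

The set $E$ is independent of the test, and $|E|\le2N^3+2$.

A *node* is a free point with one coordinate in $\mathbb Z$ and the other in $\mathbb Z+E$. Draw an arc from one node to another if they share a unit square and the second is at least the first in both coordinates. We claim that a test of length $m$ has distance at most $\delta$ exactly when there is a path of nodes from $(0,0)$ to $(m,m)$.

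Such a path gives a matching by convexity. Conversely, take a matching of cost at most $\delta$, and list in order the points at which it first meets each grid line. Consecutive points share a unit square. Round their coordinates down to $\mathbb Z+E$. This preserves their order and their squares. It also keeps them free, because rounding cannot pass the lower endpoint of a free interval. This proves the claim.

The *signature* of an input word of length $m$ records:

- the last $W+1$ states of its run, or the whole run if it is shorter;
- the reachable nodes with $\max(s,t)=m$, with coordinates taken relative to $(m,m)$.

There are at most $2(W+1)|E|$ candidates for these nodes. Hence there are $2^{O(N^3W)}$ signatures.

Every path to a node with $\max(s,t)=m+1$ visits a node with $\max(s,t)=m$. From that node on, both coordinates are at least $m-W$. The next signature is therefore determined by the current signature and the next input letter. A signature also determines whether the word is a test and whether $(m,m)$ is reachable.

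So the tests with distance greater than $\delta$ are accepted by an automaton with $2^{O(N^3W)}$ states. This proves part 1.

For rational data, the elements of $E$ are rationals of polynomial size. A signature can be stored and updated in space polynomial in $W$ and the input size. We guess a violating test letter by letter. Part 2 follows from Savitch's theorem [15], which simulates nondeterministic space $S$ in deterministic space $O(S^2)$. ∎

**Proof of Lemma 1.** *Part 1.* We say that $x$ *parks* at a pulse when it waits at the beginning of that pulse, where its value is $0$. We build a matching as follows.

Both traces run together to the beginning of the first pulse, and $x$ parks there. Then $y$ runs alone, pausing after each completed switch. Suppose it pauses at time $t$, holding $c$. The trace $x$ advances to the next pulse for $c$ that begins before $t$, and parks. If there is none, $x$ advances to time $t$. We then say that it has *caught up*, and both traces run together to the end. If $x$ never catches up, it finishes alone after the stop step of $y$.

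By (F1), all value differences are at most $1$. In particular, running together is safe from round $1$ on, since the written and held letters have different colours.

Each advance passes the pulse at which $x$ was parked, because consecutive held letters differ. We claim that, until it catches up, $x$ parks after each switch of round $j$ at a pulse of $v_{j-1}$. By induction, it enters that round parked in $v_{j-2}$, or at the initial $\#$ if $j=1$. The later pulses of colour $j-1$ written so far are exactly those of $v_{j-1}$, which proves the claim.

Thus, if round $j$ ends before $x$ catches up, $u_j$ is a subword of $v_{j-1}$. If round $j^*+1$ exists, $x$ has therefore caught up within its first $|v_{j^*}|+1\le4n+1$ slots. Each earlier round has at most $4n+1$ slots, and $x$ is never more than two rounds behind $y$. Allowing for the stop step, the time difference is at most
$$3\cdot4(4n+1)+1\le64n$$
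steps.

*Part 2.* Let $c_1,c_2,\dots$ be the letters held by $y$, in order. Since $u_j=v_{j-1}$ for all $j$, the $i$-th pulse of $x$ writes $c_i$. Let $s_i$ be the time of its peak. Let $t_i$ be the time at which $y$ starts to release $c_i$, and put $t_0=0$. Then $y_{c_i}=-1$ throughout $[t_{i-1},t_i]$.

Consider a matching of cost less than $3$. We show by induction that each of its points $(s_i,t)$ has $t>t_i$. Monotonicity and the induction hypothesis give $t\ge t_{i-1}$, which is trivial for $i=1$. Fact (F2) then excludes $t\le t_i$.

Apply this to the first letter of $u_k$. If round $k$ starts at time $t^*$, that letter has $s_i=t^*-16n+3$ and $t_i=t^*+5$. The matching therefore costs at least $16nh$. ∎

**Proof of Lemma 2.** *Part 1.* Suppose a test has distance greater than $\max(1,64nh)$. By Lemma 1, there is a first $j\le j^*$ such that $v_j$ has more than $n$ cells. The word $u_j$ is a subword of $v_{j-1}$, so it has at most $n$ cells. Hence round $j$ is a restart, and $u_j$ has exactly $n$ cells.

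Let $i<j$ be the last earlier restart, or $0$ if there is none. Then $v_i$ codes an initial tape with at most $n$ cells, and the control state after round $i$ is initial. Lengths do not increase along
$$v_i,\ u_{i+1},\ v_{i+1},\ \dots,\ v_{j-1},\ u_j.$$
So all these words have exactly $n$ cells, and all the subword relations among them are equalities. Rounds $i+1,\dots,j$ thus simulate $Z$ faithfully from its start until it enters cell $n+1$. The test has at least $j-i=\tau(n)$ rounds, and hence at least that length.

*Part 2.* Take the tests with $u_j=v_{j-1}$ throughout. They simulate $Z$ on tapes of $1,2,3,\dots$ cells in turn, so $u_k$ becomes arbitrarily long. Lemma 1 gives $\mathcal C_h\ge3$. The identity retiming gives $\mathcal C_h\le3$. ∎

**Proof of Theorem 2.** *Part 1.* Let $Z$ count in binary forever, using a constant number of cells per digit. Then $\tau(n)$ is finite and $\tau(n)=2^{\Omega(n)}$. By Lemma 2, $\mathcal C_h(\mathcal M_Z)=3$. Taking $n=\lfloor1/(64h)\rfloor$ shows that every test with distance above $1$ has length $2^{\Omega(1/h)}$. Theorem 1 gives the upper bound, since $N$ is fixed.

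*Part 2.* Membership follows from Theorem 1. For hardness, fix a language in EXPSPACE and an instance of it. Let $Z$ write the instance on its tape and decide it. If the answer is yes, $Z$ halts. Otherwise it moves right forever.

In polynomial time we can compute $Z$, together with a binary number $n$ that bounds the space of the decision phase. Put $h=1/(64n)$. For a yes-instance, $\tau(n)=\infty$, so $\mathcal C_h\le1$. For a no-instance, $\mathcal C_h=3$. For a language in PSPACE, $n$ is polynomial and $1/h$ can be written in unary.

*Part 3.* Let $Z$ simulate a given Turing machine while counting its steps, and halt if that machine halts. In the halting case, $\tau(n)=\infty$ for some $n$, so $\mathcal C_h\le1$ for all sufficiently small $h$. Otherwise $Z$ visits infinitely many cells, and $\mathcal C_h=3$ for all $h$. ∎

### B. Proofs for Approximation

**Proof of Lemma 3.** For part 1, traverse paired teeth simultaneously, and traverse each skipped tooth while the other trace waits at value $0$. Values differ by at most $\gamma$, and times by at most $2Gh$.

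For part 2, if $|z_i|>2\varepsilon$, then $|y|\ge|z_i|-\varepsilon>\varepsilon$ at the image of the peak. This point lies inside a unique tooth $\sigma(i)$, whose height satisfies the stated bound.

Between two such peaks, $x$ vanishes somewhere, and there $|y\circ r|\le\varepsilon$. Within a single tooth, the set where $|y|>\varepsilon$ is an interval. The two peaks therefore map to different teeth, and $\sigma$ is strictly increasing.

Finally, suppose a tooth of absolute height greater than $2\varepsilon$ lies strictly between $\sigma(i)$ and $\sigma(i+1)$. Its start, peak and end give three successive times, between peaks $i$ and $i+1$ of $x$, at which $|x|\le\varepsilon$, $|x|>\varepsilon$ and $|x|\le\varepsilon$. This is impossible, because $|x|$ first decreases and then increases on that interval. ∎

**Proof of Lemma 4.** Call the indices $J<i\le n-J$ the *core*. On the core, $\beta(i)=2\alpha$.

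Suppose clause $c$ is falsified, so that $c\in S_j$ for all $j$. Skip the first $g_c$ teeth of the second comb, pair $z_i$ with $z'_{i+g_c}$, and skip the last $g_c$ teeth of the first comb. The skipped teeth have height $0$. For paired teeth,
$$z_i-z'_{i+g_c}=\big[\beta(i)-\beta(i+g_c)\big]+\sum_j\big[f_{S_j}(i-3jJ)-f'_{S_j}(i+g_c-3jJ)\big].$$
Each bracket has absolute value at most $1$, by $g_c\le G$ and (P1). By (P2), the bracket for $j$ can be nonzero only if $|i-3jJ|\le\alpha G$. These ranges are disjoint, and on each of them both $i$ and $i+g_c$ lie in the core. So at most one bracket is nonzero. The alignment has width at most $G$, and Lemma 3 gives distance at most $1$.

Conversely, suppose the distance is less than $\alpha$. We find a falsified clause. Choose a retiming with value error $\varepsilon<\alpha$. The map $\sigma$ of Lemma 3 is defined on the whole core. It is strictly increasing with values in $\{1,\dots,n\}$, so $|\sigma(i)-i|\le J$ there.

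For $2J<i\le n-2J$, the index $\sigma(i)$ is therefore in the core as well. All core teeth are higher than $2\varepsilon$, so Lemma 3 shows that none is skipped between consecutive images. Hence $\sigma(i)=i+\ell$ throughout this range, for a single $\ell$ with $|\ell|\le J$.

Take $i=3jJ$. Here $z_i=3\alpha$, so $z'_{i+\ell}>2\alpha$. All filters other than the $j$-th vanish at $i+\ell$, and thus $f'_{S_j}(\ell)>0$. By (P3), $\ell=\kappa^{(j)}\cdot g$ for a nonzero vector $\kappa^{(j)}$ supported in $S_j$, with $\|\kappa^{(j)}\|_1<\alpha$.

By (1), all the vectors $\kappa^{(j)}$ are equal. Any clause in their support belongs to every $S_j$, and so is falsified. ∎

**Proof of Theorem 3.** The tests are all binary words of length $m=2n$. At step $2(3j-1)J$, the machine stores the current input bit as the value of variable $j$. It ignores all other input bits. By (P2), filter $j$ begins after this step and ends before the next bit is stored. Both outputs are therefore functions of the time and the stored bit, and
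$$N\le2m+3=O(\nu\alpha G).$$
The samples lie in $\{0,\dots,3\alpha\}$. The construction takes time polynomial in $N$ and the size of the formula.

By Lemma 4, $\mathcal C_h\ge\alpha$ if the formula is satisfiable, and $\mathcal C_h\le1$ otherwise. For fixed $\alpha$, the number $G$ is polynomial in $k$. This proves part 1.

For part 2, ETH and the sparsification lemma [11] give a constant $\gamma>0$ such that 3-SAT with $k$ clauses cannot be decided in time $O(2^{\gamma k})$. We may assume $\nu\le3k$. Fix a small $\eta>0$ and take $\alpha=\lceil\eta k\rceil$. Since $G\le(e(k+\alpha)/\alpha)^{2\alpha}$, for large $k$ we have
$$\log N=O\big(\eta\log(1/\eta)\,k\big).$$
An approximation factor $o(\log N)$ is then smaller than $\alpha$ for large $k$. A polynomial-time algorithm with this factor would decide satisfiability in time $2^{O(\eta\log(1/\eta)k)}$. This is a contradiction for small enough $\eta$. ∎

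**Proof of Lemma 5.** Each tooth lasts $1/2$, so
$$\Delta u=\operatorname{comb}(0,0,a_1,b_1,\dots,a_{n-1},b_{n-1}).$$

For the upper bound, choose $i$ with $\|P_i\|=\mu$. Skip the two initial teeth of $\Delta u$, and pair the two copies of $P_1,\dots,P_{i-1}$. Skip the teeth of $P_i$ in $u$. For $j>i$, pair $P_j$ in $u$ with $P_{j-1}$ in $\Delta u$. This alignment has width $2$, and its steps cost at most $\max(1,\mu)$. Lemma 3 gives the bound.

For the lower bound, suppose a retiming has value error $\varepsilon<\mu/4$. Write $z_1,\dots,z_{2n}$ for the heights of $u$. Number the teeth of $\Delta u$ from $-1$ to $2n-2$, so that its tooth $i\ge1$ also has height $z_i$. The map $\sigma$ of Lemma 3 takes values in $\{1,\dots,2n-2\}$ and satisfies $|z_{\sigma(i)}|\ge|z_i|-\varepsilon$.

Call $i$ *tall* if $|z_i|\ge\mu$. Every $P_j$ supplies a tall index, and a tall index from $P_n$ has $\sigma(i)<i$. Let $i$ be the first tall index with $\sigma(i)<i$. Let $i'$ be the preceding tall index, or $0$ if there is none. Then $i-i'\le3$.

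If $i'>0$, then $\sigma(i')\ge i'$. So in either case, $\sigma$ sends every index above $i'$ in its domain to an index above $i'$. Since $\mu-2\varepsilon>2\varepsilon$, we can apply $\sigma$ three times starting from $i$. Strict monotonicity gives
$$i>\sigma(i)>\sigma^2(i)>\sigma^3(i)>i'.$$
This contradicts $i-i'\le3$. ∎

**Proof of Theorem 4.** Take a 3-CNF formula with $\nu$ variables and $k$ clauses. Give the positive and negative literals of variable $i$ the values $p_i$ and $1-p_i$. Define $K=\nu+k$ affine functions of $p$:

- for each variable $i$, the function $\lambda=(8p_i-4)/3$;
- for each clause, the function $\lambda$ equal to twice the sum of its literal values.

All of them satisfy $|\lambda|\le6$ on the box. At a satisfying Boolean assignment, all satisfy $|\lambda|\ge4/3$.

If the formula is unsatisfiable, then for every $p$ some function has $|\lambda|\le1$. This is immediate if some $p_i$ lies in $[1/8,7/8]$. Otherwise, round $p$ to a Boolean assignment. A falsified clause has all its literal values below $1/8$, so its function lies in $[0,3/4]$.

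For each $\lambda$, form the closed planar path
$$(1,0)\to(1,\lambda-1)\to(0,\lambda-1)\to(0,\lambda+1)\to(1,\lambda+1)\to(1,0).$$
Each leg has length at most $7$. If $|\lambda|\le1$, the path passes through the origin. If $|\lambda|\ge4/3$, all its points have norm at least $1/3$.

Concatenate the $K$ paths, scale them by $12\alpha$, and divide each leg into $84\alpha$ equal steps. This gives points $P_1,\dots,P_n$, with $n=420K\alpha+1$ and consecutive distances at most $1$. Each point depends affinely on $p$. The corresponding comb $u_p$ of Lemma 5 therefore has the required form. Its heights are at most $84\alpha$ in absolute value, so its slope is at most $336\alpha$.

If the formula is satisfiable, some $p$ has $\mu\ge4\alpha$, and Lemma 5 gives $\mathcal C\ge\alpha$. Otherwise every $p$ has $\mu\le1$, and $\mathcal C\le1$. This proves part 1.

For part 2, take $\alpha=(1700K)^{\lceil1/\eta\rceil}$, which is polynomial in $K$. We have $\alpha\le m=4n\le1700K\alpha$. Hence $m^\eta\ge1700K$, and so $m^{1-\eta}\le\alpha$. ∎
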